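# MIXING TIMES OF MCMC METHODS FOR SCALAR DIFFUSION BRIDGES

Claude

*Autonomous unpublished manuscript*

We study the preconditioned Random-Walk Metropolis (pCN) and Langevin samplers for bridges of scalar diffusions with additive noise. The Girsanov potential is taken to be smooth, bounded below and of polynomial growth; no convexity is assumed. The results hold for polynomially small step sizes, uniformly over all sufficiently fine meshes and on the pathspace itself. We bound the mixing time, from above and from below, in terms of an isoperimetric constant of the joint law of two numbers: the minimum and the maximum of the path. We also prove that, for a confining potential with any number of wells, the mixing time is polynomial jointly in the length of the bridge and the inverse noise level, provided that a non-degenerate local minimum lies between or at the end-points. For such bridges with distinct end-points and fixed length, the Independence Sampler needs exponentially many steps as the noise vanishes. A double-well example shows that the condition on the end-points cannot be dropped. The main tool is a deformation of one bridge into another which preserves its duration.

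*Keywords:* Diffusion Bridge; MCMC; Mixing Time; Transition Path; Small Noise; Canonical Paths

AMS Subject Classification: 65C05, 60J22, 60J60

## 1. Introduction

We investigate how many iterations a pathspace MCMC method needs in order to sample a diffusion bridge which is far from Gaussian. The target is the law of the scalar process

$$\frac{dX}{du}=-V'(X)+\sigma\frac{dW}{du},\quad u\in[0,U],\qquad X(0)=x^-,\quad X(U)=x^+ . \tag{1.1}$$

We take $x^-\le x^+$ and assume that the unconditioned diffusion does not explode. By Girsanov's theorem, the density of the target w.r.t. the corresponding Brownian bridge is proportional to $\exp\{-\int_0^U\Psi_\sigma(X)\,du\}$, where

$$\Psi_\sigma=\frac{(V')^2}{2\sigma^2}-\frac{V''}{2}. \tag{1.2}$$

Beskos, Roberts, Stuart and Voss [4] constructed Metropolis-Hastings algorithms which make local moves and are well defined on the pathspace. They predicted that these would outperform Independence Samplers when $\sigma$ is small or $U$ is large. The main example is a transition path, for which $x^\pm$ lie in different wells of $V$. The conditioning event then has probability of order $e^{-c/\sigma^2}$, and $\Psi_\sigma$ is strongly non-convex. It is natural to ask whether the algorithms avoid this exponential cost or merely transfer it to their mixing time.

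Existing theory does not answer this question. Hairer, Stuart and Vollmer [15] proved a mesh-independent spectral gap for a fixed target; Kim and Rao [18] recently did so for quasiconvex potentials. Explicit bounds are known under convexity [1, 12]. The couplings of [6], for Hamiltonian dynamics, cover non-convex path measures, with rates which deteriorate exponentially in the size of the non-convex region. Step sizes for long bridges were analysed in [3] in the Ornstein-Uhlenbeck case. Sharp small-noise asymptotics for related SPDEs [2, 7] keep the length fixed. For path integral Monte Carlo, Hastings [16] found topological obstructions to mixing, and Crosson and Harrow [11] proved rapid mixing for spin chains at inverse temperatures at most logarithmic in the system size. We know of no earlier bound for the samplers of [4] which is polynomial in $U$ and $1/\sigma$ for general multi-well potentials.

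We prove two kinds of result for the preconditioned algorithms of [4], run with a polynomially small step size on a sufficiently fine mesh. The first identifies the obstructions to mixing. Under smoothness and growth conditions only, the mixing time is controlled in both directions by the planar law of

$$R(x)=(\min x,\ \max x).$$

Thus the number and timing of the transitions, and the time spent in each well, create no bottleneck beyond those visible in $R$ (Theorem 3.1). The second is a criterion for fast mixing which involves only the diagonal of the transition density (Theorem 3.2). The probability of the transition does not enter it. For a confining $V$ with a non-degenerate local minimum in $[x^-,x^+]$, it gives a mixing time polynomial in $U$ and $1/\sigma$, for all $U\ge1$ and $\sigma\le1$ (Theorem 6.1). Scalar bridges can also be simulated by other means, see e.g. [5]; our subject is the behaviour of the general-purpose algorithms. The exponents we obtain are very large, and we have not tried to reduce them.

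The proofs use the canonical path and encoding method of Jerrum and Sinclair [17]. Pieces of two bridges are exchanged at equal *heights*, which preserves the product of their weights for every potential. The difficulty is to do this in small steps while keeping the duration fixed, and we resolve it by applying the mountain climbing theorem twice. That theorem was used earlier by Frieze and Pegden [13] to maintain a global constraint along canonical paths for graph partitions. To pass from a lattice to the pathspace we condition on noisy observations, an idea from stochastic localisation [10]. The last step is a standard conductance argument [19, 20].

The paper is organised as follows. Section 2 defines the samplers and Section 3 states the general bounds. Section 4 treats lattice bridges, and Section 5 connects them with the samplers. Section 6 covers the singular limits, and Section 7 contains conclusions. Two results from the literature are recorded in Appendix A. All proofs are in Appendix B.

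## 2. The Pathspace Samplers

The algorithms are invariant under affine changes of scale, so we work with $x(u)=(X(Uu)-x^-)/(\sigma\sqrt U)$, $u\in[0,1]$. Set

$$z^+=\frac{x^+-x^-}{\sigma\sqrt U},\qquad \ell(u)=uz^+,\qquad \Psi(z)=U\,\Psi_\sigma(x^-+\sigma\sqrt U z).$$

Let $\beta$ be a standard Brownian bridge and $\tilde\Pi$ the law of $\ell+\beta$. The target $\Pi$ has density proportional to $\exp\{-\int_0^1\Psi(x)\,du\}$ w.r.t. $\tilde\Pi$.

**Assumption 2.1.** *The function $\Psi$ is $C^2$, and there are an integer $\kappa\ge1$ and a number $K\ge1$ such that*

$$z^+\le K,\qquad \Psi\ge-K,\qquad |\Psi(z)|+|\Psi'(z)|+|\Psi''(z)|\le K(1+|z|)^\kappa .$$

On the mesh $\Delta u=1/n$, paths are linear between grid points and $\tilde\Pi_n$ is the law of the interpolant of $\ell+\beta$. We put

$$\langle g,h\rangle_n=\frac1n\sum_{i=0}^{n-1}g(i/n)h(i/n),\qquad \Phi_n(x)=\langle1,\Psi(x)\rangle_n,\qquad d\Pi_n=Z_n^{-1}e^{-\Phi_n}\,d\tilde\Pi_n .$$

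Let $(\mathcal C_ng)(u)=\langle c(u,\cdot),g\rangle_n$, where $c(u,v)=u\wedge v-uv$. The value $n=\infty$ denotes the pathspace, with integrals in place of sums.

The proposal of [4], with $\theta=1/2$, is

$$y=\ell+\frac{1-\Delta t/2}{1+\Delta t/2}\,(x-\ell)+\frac{\sqrt{2\Delta t}}{1+\Delta t/2}\Big(\xi-\alpha\sqrt{\Delta t/2}\;\mathcal C_n\Psi'(x)\Big), \tag{2.1}$$

where $\xi$ is an interpolated standard Brownian bridge. It is accepted with probability $1\wedge\rho(y,x)/\rho(x,y)$, where

$$\log\rho(x,y)=-\Phi_n(x)-\frac{\alpha^2\Delta t}{4}\langle\Psi'(x),\mathcal C_n\Psi'(x)\rangle_n-\frac\alpha2\langle\Psi'(x),y-x\rangle_n-\frac{\alpha\Delta t}{4}\langle\Psi'(x),x+y-2\ell\rangle_n . \tag{2.2}$$

The choice $\alpha=0$ is P-RWM, now usually called pCN, and $\alpha=1$ is P-MALA. The resulting kernel $P$ is $\Pi_n$-reversible. This is the Cameron-Martin calculation of [4, Theorem 4.1], which needs only that $\Psi'(x)$ be square integrable along each path.

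All tolerances are expressed through one parameter $L$.

**Assumption 2.2.** *The number $L$ is an even integer with $L\ge C_0K^{\kappa+1}$, where $C_0$ is a sufficiently large constant depending only on $\kappa$. With $M=L^{\kappa+3}$,*

$$\alpha\in\{0,1\},\qquad M^6\le n\le\infty,\qquad e^{-L}\le\Delta t\le M^{-7}.$$

The *mixing time* is

$$\tau=\inf\big\{j\ge1:\ \|\mu P^j-\Pi_n\|_{TV}\le e^{-L}\ \text{ for every probability measure }\mu\le e^L\,\Pi_n\big\}.$$

We write $\|\cdot\|$ for the supremum norm and $|h|_{\mathcal C}^2=\int_0^1(h')^2du$.

**Remark 2.1.** An admissible initial law is easy to sample. Let $\mu_0$ be $\tilde\Pi_n$ conditioned on $\|x-\ell\|\le1$, an event of probability greater than $1/2$. Then $d\mu_0/d\Pi_n\le2\exp\{K+K(2+K)^\kappa\}\le e^L$.

## 3. The Mixing Time and the Range of the Path

A pair $E=(E_1,E_2)$ of Borel sets is *$t$-separated* if the distance between its members is at least $t$. Unless stated otherwise, we use the supremum norm for paths and the maximum norm on $\mathbb R^2$. For a probability measure $\mu$ put

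$$m_\mu(E)=\mu(E_1)\wedge\mu(E_2),\qquad g_\mu(E)=1-\mu(E_1)-\mu(E_2).$$

A bottleneck is a separated pair for which the mass $g_\mu$ of the gap is much smaller than $m_\mu$.

Let $\nu$ be the law of $R(x)$ under $\Pi$, and define

$$H(s)=\inf\big\{H\ge1:\ m_\nu(B)\le H\,g_\nu(B)+s\ \text{ for all $4M^{-2}$-separated pairs $B$ in }\mathbb R^2\big\}.$$

This measures the worst bottleneck of $\nu$, disregarding sets of mass below $s$. It does not depend on the mesh or on the algorithm. The distribution function of $\nu$ is a ratio of transition densities, with and without killing outside an interval, so $\nu$ is determined by parabolic equations in one space variable.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2 there is a constant $C$, depending only on $\kappa$, such that*

$$\frac1{16}\,H(e^{-L/2})\ \le\ \tau\ \le\ \frac{L^C}{\Delta t}\,H(e^{-5L})^2 .$$

**Proof.** See Appendix B. □

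For the second bound, let $p_t(y,z)$ be the transition density of the unconditioned diffusion. Girsanov's theorem gives

$$p_t(y,z)=\frac{1}{\sqrt{2\pi\sigma^2t}}\exp\Big\{\frac{V(y)-V(z)}{\sigma^2}-\frac{(y-z)^2}{2\sigma^2t}\Big\}\ \mathbb E\Big[e^{-\int_0^t\Psi_\sigma}\Big], \tag{3.1}$$

where the integral is taken along a Brownian bridge from $y$ to $z$ with diffusion coefficient $\sigma$. With $Z(z)=\mathbb E\exp\{-\int_0^1\Psi(z+\beta)\,du\}$, define

$$\Theta=\frac{\sup_{z\in\mathbb R}Z(z)}{\max_{z\in[0,z^+]}Z(z)}=\frac{\sup_{z\in\mathbb R}\,p_U(z,z)}{\max_{z\in[x^-,x^+]}p_U(z,z)} .$$

This ratio is moderate when there is a point between the end-points at which the diffusion can wait about as easily as anywhere else.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, and with the same constant $C$,*

$$\tau\le\frac{L^C}{\Delta t}\,\Theta^2 .$$

**Proof.** See Appendix B. The proof gives $C=558(\kappa+3)$. □

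## 4. Bridges on a Lattice

This section contains the combinatorial argument behind both theorems.

### 4.1. Contracting a Loop

A *walk* is a finite integer sequence with steps $\pm1$, and its length $|\omega|$ is its number of steps. A *loop* is a walk with equal end-points; it is *trivial* if it has length zero. An *elementary move* inserts or deletes a loop of length two. If walks are continued by their final value, an elementary move changes a walk by at most $2$ in the supremum norm.

Part i) below is the classical mountain climbing theorem, see [14].

**Lemma 4.1.**

- *i) Let the walks $\omega,\omega'$ have the same initial value and the same final value, and let both stay between these two values. Then there is a sequence of pairs $(i,j)$ leading from $(0,0)$ to $(|\omega|,|\omega'|)$, with steps $(\pm1,\pm1)$, along which $\omega_i=\omega'_j$.*
- *ii) Every loop $\gamma$ can be reduced to a trivial loop by elementary moves, in such a way that each stage is obtained from $\gamma$ by excising at most two non-overlapping sub-loops.*

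**Proof.** See Appendix B. □

### 4.2. An Isoperimetric Inequality for Arbitrary Weights

Let $I$ be a finite interval of at least two integers. Let $T$ be a symmetric matrix indexed by $I$, with $T(i,j)>0$ if $|i-j|=1$ and $T(i,j)=0$ otherwise, and let $\lambda$ be its largest eigenvalue. A walk in $I$ has weight $w(\omega)=\prod_iT(\omega_{i-1},\omega_i)$. The weight of a set of walks is the sum of their weights.

Suppose that $I$ contains $0$, a point $k\ge0$, and a point $b$ with $b\ge k$ or $b\le0$. Let $\mathcal W_t$ be the set of walks in $I$ of length $t$ which go from $0$ to $k$ and visit $b$.

**Proposition 4.1.** *Let $N$ be even, and let $a$ belong to the smallest integer interval containing $0$, $k$ and $b$. If $A_1,A_2,A_3$ partition $\mathcal W_N$, and the distance between $A_1$ and $A_2$ exceeds $4$, then*

$$w(A_1)\wedge w(A_2)\le48(N+1)^{40}\,\frac{\lambda^N}{T^N(a,a)}\,w(A_3).$$

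**Proof.** See Appendix B. We deform one bridge into another through bridges of length $N$. At every stage, the unused steps of the two bridges form a shorter bridge and at most sixteen loops. The ratio $\lambda^N/T^N(a,a)$ is the cost of replacing these by a single loop at $a$, a site which every walk in the class visits. □

## 5. From the Lattice to the Samplers

Assumptions 2.1 and 2.2 hold throughout this section. We set

$$N=M^6,\qquad\delta=N^{-1/2}=M^{-3},\qquad\varepsilon=M^{-2},\qquad\eta=e^{-L^2},\qquad G=\{x:\|x\|\le L\}.$$

By Jensen's inequality, $Z_n\ge e^{-L/2}$, and likewise $Z(z)\ge e^{-L/2}$ for $z\in[0,z^+]$. Since $\Psi\ge-K$ and $\mathbb P(\|\beta\|>t)\le2e^{-2t^2}$, it follows that

$$\Pi_n(G^c)\le\eta,\qquad \Lambda:=H(e^{-5L})\wedge\Theta\le e^L . \tag{5.1}$$

### 5.1. The Lattice Approximation

Choose an even $k\ge0$ with $|\delta k-z^+|\le\delta$, and take

$$T(i,j)=\tfrac12\exp\Big\{-\frac{\Psi(\delta i)+\Psi(\delta j)}{2N}\Big\},\qquad|i-j|=1 .$$

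We write $T_I$ for the restriction of $T$ to an interval $I$, and $\lambda_I$ for its largest eigenvalue. Let $\pi$ be the probability measure proportional to $w$ on all walks of length $N$ from $0$ to $k$. We identify a walk $\omega$ with the piecewise linear path taking the value $\delta\omega_i$ at time $i/N$. This lattice is a device of the proof and is unrelated to the mesh of the algorithm. Let $E^\varepsilon$ denote the open $\varepsilon$-neighbourhood of a set, or of each member of a pair.

**Lemma 5.1.**

- *i) Let $\mu,\mu'$ be any two of $\Pi,\Pi_n,\pi$. Then $\mu(E)\le2\mu'(E^\varepsilon)+\eta$ for every Borel set $E$. If a pair $E$ is $t$-separated with $t>2\varepsilon$, then $E^\varepsilon$ is $(t-2\varepsilon)$-separated and*
$$m_\mu(E)\le2m_{\mu'}(E^\varepsilon)+\eta,\qquad g_{\mu'}(E^\varepsilon)\le2g_\mu(E)+\eta . \tag{5.2}$$
- *ii) For $I=\{i:|\delta i|\le2L\}$ there is an integer $a\in[0,k]$ with $\lambda_I^N\le N\,\Theta\,T_I^N(a,a)$.*

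**Proof.** See Appendix B. □

**Proposition 5.1.** *Every $5\delta$-separated pair $A$ satisfies*

$$m_\pi(A)\le N^{45}\Lambda\,\big(g_\pi(A)+\eta\big)+2e^{-5L}.$$

**Proof.** See Appendix B. The range enters for the following reason. Once it is approximately prescribed, every path passes near the peak of the principal eigenvector on that range. The ratio in Proposition 4.1 is then at most $N$, whatever the potential. □

### 5.2. Separation in the Cameron-Martin Norm

The algorithms respond to distances in $|\cdot|_{\mathcal C}$, whereas Proposition 5.1 concerns the weaker supremum norm. The next lemma passes from one to the other with no loss in $n$. Let $d=\sqrt{\Delta t}/2$.

**Lemma 5.2.** *Let $n<\infty$, and let $S_1,S_2\subset G$ be sets of mesh paths at $|\cdot|_{\mathcal C}$-distance at least $d$. Then there is a $1/(2M)$-separated pair $D$ with $D_i\subset S_i$ and $g_{\Pi_n}(D)\le9\,g_{\Pi_n}(S)/d$.*

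**Lemma 5.3.** *From any $x\in G$, the chain moves by more than $M^{-3}$ with probability at most $\eta$. If $x,x'\in G$ and $|x-x'|_{\mathcal C}\le d$, then $\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le1/2$.*

**Proofs.** See Appendix B. □

## 6. Small Noise and Long Bridges

We return to (1.1), with $V$ and $x^\pm$ fixed, $\sigma\in(0,1]$ and $U\ge1$. Constants $c,C$ in this section may depend on $V$ and $x^\pm$.

**Assumption 6.1.** *The potential $V$ is $C^4$, with derivatives of polynomial growth. Moreover, $(V')^2-V''$ is bounded below, $\min V=0$ and $\int e^{-2V}dz<\infty$.*

For example, every non-constant polynomial with minimum zero qualifies. Under this assumption $\Psi_\sigma\ge-C$. Assumption 2.1 then holds with some $\kappa$ depending only on $V$ and with $K=C(U/\sigma)^{\kappa+2}$, $C\ge1$. We use this value of $K$.

### 6.1. Transition Paths

**Theorem 6.1.** *Let Assumption 6.1 hold.*

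- *i) If $[x^-,x^+]$ contains a global minimiser of $V$, or a point at which $V'=0$ and $V''>0$, then $\Theta\le C(U/\sigma)^C$.*
- *ii) For arbitrary end-points, $\Theta\le e^{C/\sigma^2}$.*

*Given $\epsilon_0\in(0,1/2)$, let $L\ge\log(1/\epsilon_0)$ be the least value permitted by Assumption 2.2. Take $\Delta t=M^{-7}$ and any $M^6\le n\le\infty$, and start P-RWM or P-MALA from $\mu_0$. In case i), the total variation distance to $\Pi_n$ is at most $\epsilon_0$ after*

$$C\big(U/\sigma+\log(1/\epsilon_0)\big)^C$$

*iterations. In case ii), the same holds with an additional factor $e^{C/\sigma^2}$.*

**Proof.** See Appendix B. □

The Independence Sampler, which proposes from $\tilde\Pi$, behaves very differently.

**Proposition 6.1.** *Let Assumption 6.1 hold, fix $U$, and suppose that $(V')^2$ is not constant on $[x^-,x^+]$. For small $\sigma$, the pathspace Independence Sampler started from $\mu_0$ needs at least $e^{c/\sigma^2}$ iterations to come within total variation distance $1/2$ of $\Pi$. Here $c>0$ may depend on $U$.*

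**Proof.** See Appendix B. □

### 6.2. A Double-Well Example

The numerical experiments of [4] use $V(z)=(z^2-1)^2/(1+z^2)$. Theorem 6.1 i) applies to the bridge from $-1$ to $1$. Those experiments, however, pin both ends at the top of the barrier, and for this choice the conclusion fails.

**Proposition 6.2.** *For this potential, let $x^\pm=0$ and $U=\sigma^{-3}$. Under Assumption 2.2, $\tau\ge e^{1/(2\sigma^2)}$ for all sufficiently small $\sigma$.*

**Proof.** See Appendix B. □

## 7. Conclusions

For scalar bridges and small steps, the preconditioned pathspace samplers can be slow only because of a bottleneck in the law of the minimum and maximum. For transitions between non-degenerate wells of a confining potential there is no such bottleneck beyond polynomial size, however rare the transition. This confirms the small-noise prediction of [4] for scalar transition paths, with an exponential advantage over the Independence Sampler.

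The results separate polynomial from exponential cost and should not be read as tuning rules. We have not treated the non-preconditioned algorithms. The exchange of pieces at equal heights needs a one-dimensional state space and a time-homogeneous potential, so smoothing problems are not covered either. In higher dimensions, obstructions of the kind described in [16] will have to be taken into account.

## APPENDIX

### A. Two Results from the Literature

The first is [9, Theorem 1.4], applied to the exchangeable increments of a uniformly chosen bridge.

**Theorem A.1.** *There are universal constants $c,C>0$ with the following property. A uniformly distributed walk $\omega$ of length $N\ge2$ from $0$ to $k$ can be coupled with a standard Brownian bridge $\beta$ so that*

$$\mathbb E\exp\Big\{c\max_{i\le N}\big|\omega_i-ik/N-\sqrt N\beta(i/N)\big|\Big\}\le N^Ce^{Ck^2/N}.$$

**Theorem A.2.** *Let a probability measure on a convex subset of a Euclidean space have density proportional to $e^{-\Xi}$, with $\nabla^2\Xi\ge\frac12\mathrm I$. Then $\mathbb E|F-\mathbb EF|\le2\,\mathbb E|\nabla F|$ for every Lipschitz function $F$.*

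For the standard Gaussian law this holds with constant $\sqrt{\pi/2}$, see [21]. By Caffarelli's theorem [8], the measure in question is a $\sqrt2$-Lipschitz image of that law.

### B. Proofs

Numerical inequalities which hold for all large $L$ are used without comment; they determine $C_0$. Note that $K^2\le L/C_0$ and $M\ge L^4$, and that $|\Psi|,|\Psi'|,|\Psi''|\le M$ on $[-4L,4L]$.

*Proof of Lemma 4.1:*

i) If the initial and final values agree, both walks are trivial. Otherwise, consider the graph whose vertices are the pairs $(i,j)$ with $\omega_i=\omega'_j$ and whose edges are the steps $(\pm1,\pm1)$. Let $u$ and $v$ count the indices adjacent to $i$ at which $\omega$ is higher and lower than $\omega_i$, respectively. Define $u',v'$ in the same way for $j$. The degree of $(i,j)$ is $uu'+vv'$.

If both indices are interior, then $u+v=u'+v'=2$ and the degree is even. If exactly one is interior, the common value is extreme and the degree is $2$. The remaining vertices are $(0,0)$ and $(|\omega|,|\omega'|)$, which have degree $1$. They are the only vertices of odd degree, so they lie in the same component.

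ii) Suppose first that $\gamma$ is an excursion, meaning that it visits its base point only at its ends. Let $t$ be a time at which it is farthest from the base point. Apply i) to the walks $i\mapsto\gamma_{t-i}$ and $j\mapsto\gamma_{t+j}$, and at the pair $(i,j)$ excise the sub-loop on $[t-i,t+j]$. A step $\pm(1,1)$ deletes or inserts a loop of length two. A step $\pm(1,-1)$ leaves the remaining sequence of values unchanged, and we discard such repetitions.

For a general loop, contract its excursions from left to right. Those already removed form one initial sub-loop, and the current excursion contributes one more. □

*Proof of Proposition 4.1:*

*Decomposition.* Let $(v_0,\dots,v_J)$ be the walk going monotonically from $0$ to $b$ and then monotonically to $k$. We may assume $J\le N$, since otherwise $\mathcal W_N$ is empty. Cut a walk of $\mathcal W_t$ at its successive first passages to $v_1,\dots,v_J$. This writes it uniquely as

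$$\gamma_0\,(v_0v_1)\,\gamma_1\,(v_1v_2)\cdots(v_{J-1}v_J)\,\gamma_J, \tag{B.1}$$

where $\gamma_j$ is a loop in $I$ based at $v_j$, which avoids $v_{j+1}$ if $j<J$. Conversely, any such loops give a walk in some $\mathcal W_t$.

*Deformation.* Let $\omega\ne\omega'$ in $\mathcal W_N$ have loops $\gamma_j$ and $\gamma'_j$. Fix a contraction of every loop as in Lemma 4.1 ii). Arrange the following $2J+2$ operations around a circle:

$$\text{grow }\gamma'_0,\quad\text{contract }\gamma_0,\quad\text{grow }\gamma'_1,\quad\dots,\quad\text{grow }\gamma'_J,\quad\text{contract }\gamma_J .$$

To grow a loop is to run its contraction backwards. Given a stage of each operation, form the walk (B.1) whose $j$-th loop is the present stage of $\gamma'_j$ followed by the present stage of $\gamma_j$. The avoidance conditions still hold. This walk is $\omega$ before any operation has started, and $\omega'$ when all have finished.

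The operations change the length by $|\gamma'_0|,-|\gamma_0|,\dots$, and these numbers sum to zero. Their partial sums therefore define a function on the gaps between consecutive operations. Cut the circle at a minimum and at a maximum of this function, and let $2h>0$ be the difference of the two values. We obtain two arcs with no operation in common. The first runs from the minimum to the maximum, and the second from the maximum to the minimum.

Every stage of a loop $\gamma$ has length between $0$ and $|\gamma|$. Hence, during an operation, the length stays between its values before and after that operation. If the first arc is performed in order, one elementary move at a time, half the increase in length is thus a walk from $0$ to $h$ within $[0,h]$. The same holds for half the decrease in length along the second arc.

Lemma 4.1 i) synchronises these two walks, with each arc run forwards or backwards as required. The result is a sequence $\mathcal P(\omega,\omega')$ of walks in $\mathcal W_N$ leading from $\omega$ to $\omega'$. Consecutive walks differ by two elementary moves, and hence by at most $4$.

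*Encoding.* Let $\zeta\in\mathcal P(\omega,\omega')$. At the corresponding stage each arc has a *current* operation, such that the earlier operations of the arc have finished and the later ones have not started. Mark the first and the current operation of each arc. Call $j$ *exceptional* if one of its two operations is marked. There are at most four exceptional indices. For any other $j$, the two operations are consecutive in one arc, and either both have finished or neither has started. The $j$-th loop of $\zeta$ is then $\gamma'_j$ or $\gamma_j$, and the marks determine which.

Define a walk $\bar\zeta$ of the form (B.1) as follows. At a non-exceptional index it carries the one of $\gamma_j,\gamma'_j$ not used in $\zeta$. At an exceptional index it carries the trivial loop. For each exceptional index, keep also the two sub-loops excised from each of $\gamma_j$ and $\gamma_j'$, allowing trivial ones. This gives at most sixteen loops $\chi_l$. Every step of $\omega$ and $\omega'$ has now been used exactly once, so

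$$w(\omega)w(\omega')=w(\zeta)\,w(\bar\zeta)\prod_lw(\chi_l),\qquad|\bar\zeta|+\sum_l|\chi_l|=N . \tag{B.2}$$

Record the four marks. For each exceptional $j$, record also the point at which the $j$-th loop of $\zeta$ splits into its two parts, and the positions and lengths of the four excised loops. The number of possible records is at most

$$(2N+2)^4(N+1)^{36}=16(N+1)^{40}.$$

The walk $\zeta$ and the record determine the base points and lengths of the $\chi_l$. Together with $\bar\zeta$ and the $\chi_l$, they determine $(\omega,\omega')$.

*Summation.* The loops of length $t$ based at $i$ have total weight $T^t(i,i)\le\lambda^t$. By (B.2), for each $\zeta$,

$$\sum_{(\omega,\omega'):\ \zeta\in\mathcal P(\omega,\omega')}w(\omega)w(\omega')\le16(N+1)^{40}\,w(\zeta)\max_{t\le N,\ t\text{ even}}w(\mathcal W_t)\,\lambda^{N-t}. \tag{B.3}$$

Every walk of $\mathcal W_t$ visits $a$. Inserting a loop of length $N-t$ at the first visit is injective, so $w(\mathcal W_t)\,T^{N-t}(a,a)\le w(\mathcal W_N)$. Since $N-t$ is even, the spectral theorem gives $T^N(a,a)\le\lambda^tT^{N-t}(a,a)$. The maximum in (B.3) is therefore at most $\vartheta\,w(\mathcal W_N)$, where $\vartheta=\lambda^N/T^N(a,a)\ge1$.

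If $(\omega,\omega')\in A_1\times A_2$, then $\mathcal P(\omega,\omega')$ meets $A_3$. Summing (B.3) over $\zeta\in A_3$ gives

$$w(A_1)\,w(A_2)\le16(N+1)^{40}\,\vartheta\,w(A_3)\,w(\mathcal W_N).$$

This proves the claim if $A_1$ or $A_2$ carries at least a third of the total weight. Otherwise $A_3$ is heavier than both, and the claim is immediate. □

*Proof of Lemma 5.1:*

i) Couple a uniform walk $\omega$ from $0$ to $k$ with $\beta$ as in Theorem A.1. Let $\Omega$ be the event that

$$\|\beta\|\le L,\qquad\sup_{|u-v|\le1/N}|\beta(u)-\beta(v)|\le\varepsilon/8,\qquad\max_i\big|\omega_i-ik/N-\sqrt N\beta(i/N)\big|\le M/8 .$$

Gaussian tail bounds and Theorem A.1 give

$$\mathbb P(\Omega^c)\le2e^{-2L^2}+CNe^{-cM^2}+N^Ce^{C(K+1)^2-cM/8}\le3e^{-2L^2}.$$

On $\Omega$, the path $x=\ell+\beta$ oscillates by at most $\varepsilon/4$ over intervals of length $1/N$. As $n\ge N$, its interpolant on the mesh is within $\varepsilon/4$ of it. The lattice path is within $\varepsilon/8+\delta+\varepsilon/4<\varepsilon/2$ of $x$. All three paths lie in $[-2L,2L]$.

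The measures $\Pi,\Pi_n,\pi$ arise by reweighting the laws of these three paths. The negative log-weights are the integral of $\Psi$, a Riemann sum and a trapezoidal sum. They are at least $-K$, and on $\Omega$ they differ by at most $M\varepsilon=1/M$. If $Z,Z'$ are the expected weights for $\mu,\mu'$, then

$$Z\mu(E)\le e^{1/M}Z'\mu'(E^\varepsilon)+3e^{K-2L^2}.$$

Take $E$ to be the whole space and recall that $Z_\infty\ge e^{-L/2}$. It follows that all three expected weights are within a factor $1.1$ of $Z_\infty$, which proves the first assertion. To obtain (5.2), apply it to $E_1$ and $E_2$. Then apply it, with $\mu,\mu'$ interchanged, to the complement of $E_1^\varepsilon\cup E_2^\varepsilon$, whose $\varepsilon$-neighbourhood misses $E_1\cup E_2$.

ii) Use the same coupling for walks from $0$ to $0$, and compare $z+\beta$ with $\delta(i+\omega)$, where $i\in I$ and $|z-\delta i|\le\delta$. On $\Omega$ both paths lie in $[-4L,4L]$. Put $b_N=2^{-N}\binom N{N/2}$. Taking $z=\delta i$ gives

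$$T_I^N(i,i)\le b_N\big(2Z(\delta i)+\eta\big)\le3b_N\sup Z .$$

Now let $z$ maximise $Z$ on $[0,z^+]$, and choose $a\in[0,k]$ with $|z-\delta a|\le\delta$. On $\Omega$ the walk $a+\omega$ stays in $I$, so

$$T_I^N(a,a)\ge b_Ne^{-1/M}\big(Z(z)-3e^{K-2L^2}\big)\ge b_NZ(z)/2 .$$

Since $N$ is even, $\lambda_I^N\le\operatorname{Tr}T_I^N\le6|I|\,\Theta\,T_I^N(a,a)$. Finally, $6|I|\le N$. □

*Proof of Proposition 5.1:*

Write $g=g_\pi(A)$. By Lemma 5.1 i) and (5.1), $\pi(\|x\|>2L)\le3\eta$. Apply Proposition 4.1 with $b=k$ and with $I,a$ from Lemma 5.1 ii). As $48(N+1)^{40}\le N^{41}$, we get

$$m_\pi(A)\le N^{42}\,\Theta\,g+3\eta .$$

It remains to prove the bound with $H=H(e^{-5L})$ in place of $\Lambda$.

*Walks with approximately prescribed range.* Let $\mathcal R$ be the set of integer pairs $r=(r^-,r^+)$ with $-2L/\delta\le r^-\le0$ and $k\le r^+\le2L/\delta$. It has at most $N^2$ elements. Fix $r\in\mathcal R$, and put $q=6M$ and $I=[r^--q,\,r^++q]$. Let $\varphi$ be the positive unit eigenvector of $T_I$, extended by zero outside $I$, and let it attain its maximum at $i^*$. Choose

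$$b=k\vee(r^+-q),\quad a=i^*\wedge b\quad\text{if }i^*\ge0;\qquad b=0\wedge(r^-+q),\quad a=i^*\vee b\quad\text{if }i^*<0 .$$

In both cases $a$ is admissible in Proposition 4.1 and $|a-i^*|\le2q$. The corresponding class $\mathcal W_N$, which we call $\mathcal W^r$, contains every walk of length $N$ from $0$ to $k$ whose minimum and maximum are within $q$ of $r^-$ and $r^+$.

The non-zero entries of $2T_I$ lie between $e^{-M/N}$ and $e^{M/N}$, so $\lambda_I\le e^{M/N}$. The eigenvalue equation then gives

$$\varphi(i+1)-2\varphi(i)+\varphi(i-1)\le2(e^{2M/N}-1)\varphi(i)\le8(M/N)\,\varphi(i^*),\qquad i\in I .$$

Proceed from $a$ towards $i^*$. The increment of $\varphi$ on arriving at $a$ from the opposite side is at most $\varphi(a)$, because $\varphi\ge0$. The $j$-th subsequent increment is thus at most $\varphi(a)+8j(M/N)\varphi(i^*)$. Summing,

$$\varphi(i^*)\le(2q+1)\varphi(a)+32q^2(M/N)\,\varphi(i^*)\le(2q+1)\varphi(a)+\tfrac12\varphi(i^*).$$

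Also $\varphi(i^*)^2\ge1/|I|$ and $T_I^N(a,a)\ge\lambda_I^N\varphi(a)^2$. Hence

$$\lambda_I^N/T_I^N(a,a)\le4(2q+1)^2|I|\le N,$$

and Proposition 4.1 yields

$$\pi(A_1\cap\mathcal W^r)\wedge\pi(A_2\cap\mathcal W^r)\le N^{42}g . \tag{B.4}$$

*Projection to the plane.* For $i=1,2$ define

$$B_i=\big\{\delta r:\ r\in\mathcal R,\ \ \pi(A_i\cap\{R=\delta r\})>N^{42}g\big\}.$$

By (B.4), a point of $B_1$ and a point of $B_2$ are more than $\delta q=6\varepsilon$ apart. Put $E_i=R^{-1}(B_i)$. Then $\pi(A_i\setminus E_i)\le N^{44}g+3\eta$, so

$$m_\pi(A)\le m_\pi(E)+N^{44}g+3\eta,\qquad g_\pi(E)\le3N^{44}g+6\eta .$$

The map $R$ is $1$-Lipschitz, so $E$ is $6\varepsilon$-separated and $E_i^\varepsilon\subset R^{-1}(B_i^\varepsilon)$. By (5.2),

$$m_\pi(E)\le2m_\nu(B^\varepsilon)+\eta,\qquad g_\nu(B^\varepsilon)\le2g_\pi(E)+\eta .$$

The pair $B^\varepsilon$ is $4\varepsilon$-separated, so $m_\nu(B^\varepsilon)\le Hg_\nu(B^\varepsilon)+e^{-5L}$. Combining these inequalities,

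$$m_\pi(A)\le2H(6N^{44}g+13\eta)+N^{44}g+4\eta+2e^{-5L}\le N^{45}H(g+\eta)+2e^{-5L}.\qquad\square$$

*Proof of Lemma 5.2:*

If one of the $S_i$ is empty, take $D=S$. Otherwise, regard the mesh paths as a Euclidean space with norm $|\cdot|_{\mathcal C}$, on which $\tilde\Pi_n$ is a standard Gaussian law centred at $\ell$. Let $x\sim\Pi_n(\cdot\,|\,G)$ and observe

$$Y_j=x\big(j/(2M)\big)+(2M)^{-1/2}\xi_j,\qquad1\le j<2M,$$

where the $\xi_j$ are independent standard normal variables. Given $Y$, the path has a density proportional to $e^{-\Xi}$ on the convex set $G$. For a direction $h$, which vanishes at $0$ and $1$,

$$\nabla^2\Xi(h,h)\ge|h|_{\mathcal C}^2-M\|h\|^2+2M\max_jh\big(j/(2M)\big)^2 .$$

Every point of $[0,1]$ is within $1/(4M)$ of a multiple of $1/(2M)$. By the Cauchy-Schwarz inequality,

$$\|h\|^2\le2\max_jh\big(j/(2M)\big)^2+|h|_{\mathcal C}^2/(2M).$$

Thus $\nabla^2\Xi\ge\frac12\mathrm I$.

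Let $F=1\wedge\big(\operatorname{dist}_{\mathcal C}(\cdot,S_1)/d\big)$. It equals $0$ on $S_1$ and $1$ on $S_2$. Its gradient has norm at most $1/d$ and vanishes almost everywhere on $S_1\cup S_2$. Put $\bar F(x)=\mathbb E\big[\mathbb E[F\,|\,Y]\,\big|\,x\big]$. Jensen's inequality and Theorem A.2, applied conditionally on $Y$, give

$$\mathbb E|F-\bar F|\le\mathbb E\big|F-\mathbb E[F\,|\,Y]\big|\le2\,\mathbb E|\nabla F|.$$

Hence $\int_G|F-\bar F|\,d\Pi_n\le2g_{\Pi_n}(S)/d$.

The laws of $Y$ given two paths $x,x'$ are at total variation distance at most $2M\|x-x'\|/\sqrt{2\pi}$. So $\bar F$ is $M$-Lipschitz in the supremum norm, and the sets

$$D_1=S_1\cap\{\bar F\le1/4\},\qquad D_2=S_2\cap\{\bar F\ge3/4\}$$

are $1/(2M)$-separated. By Markov's inequality, the mass discarded from $S_1\cup S_2$ is at most $8g_{\Pi_n}(S)/d$. □

*Proof of Lemma 5.3:*

For $x\in G$ we have $\|\mathcal C_n\Psi'(x)\|\le M/4$ and $|\mathcal C_n\Psi'(x)|_{\mathcal C}\le M/2$. With probability at least $1-\eta$ we have $\|\xi\|\le L$, and then (2.1) gives $\|y-x\|\le2L\sqrt{\Delta t}\le M^{-3}$. On the same event, (2.2) gives

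$$|\log\rho(y,x)-\log\rho(x,y)|\le2M\|y-x\|+\Delta t\,(M^2+3ML)\le3M^{-2}.$$

The rejection probability from $x$ is therefore at most $1/8$.

The proposals from $x$ and $x'$ are Gaussian with the same covariance, and the coefficient of $\xi$ in (2.1) is at least $\sqrt{\Delta t}$. Their total variation distance is thus at most

$$(2\pi)^{-1/2}\big(d/\sqrt{\Delta t}+M\sqrt{\Delta t/2}\big)\le1/4 .$$

Adding the two rejection probabilities completes the proof. □

*Proof of Theorems 3.1 and 3.2:*

*Conductance.* Let $Q(dx,dy)=\Pi_n(dx)P^2(x,dy)$ and $\Gamma=N^{46}\Lambda/\sqrt{\Delta t}$. We claim that every Borel set $A$ satisfies

$$\Pi_n(A)\wedge\Pi_n(A^c)\le\Gamma\,Q(A\times A^c)+e^{-4L}. \tag{B.5}$$

Suppose first that $n<\infty$, and put

$$S_1=\{x\in A\cap G:P^2(x,A^c)<1/4\},\qquad S_2=\{x\in A^c\cap G:P^2(x,A)<1/4\}.$$

By Lemma 5.3, these sets are at $|\cdot|_{\mathcal C}$-distance at least $d$. Reversibility and (5.1) give $g_{\Pi_n}(S)\le8Q(A\times A^c)+\eta$. Take $D$ from Lemma 5.2. Since $D_1\subset A$ and $D_2\subset A^c$, the left side of (B.5) is at most $m_{\Pi_n}(D)+g_{\Pi_n}(D)$. The pair $D^\varepsilon$ is $5\delta$-separated, so (5.2) and Proposition 5.1 give

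$$m_{\Pi_n}(D)\le4N^{45}\Lambda\big(g_{\Pi_n}(D)+\eta\big)+4e^{-5L}+\eta .$$

The left side of (B.5) is therefore at most $\Gamma\,(Q(A\times A^c)+\eta)+4e^{-5L}$. By (5.1) and Assumption 2.2, $\Gamma\le N^{46}e^{3L/2}$, and (B.5) follows.

To treat $n=\infty$, integrate (B.5) over the level sets of a continuous function $F$ with values in $[0,1]$. For the stationary chain $(x_j)$ on a finite mesh, this gives

$$\inf_{c\in[0,1]}\mathbb E|F(x_0)-c|\le\tfrac12\Gamma\,\mathbb E|F(x_0)-F(x_2)|+e^{-4L}. \tag{B.6}$$

Start the chain on each mesh from the interpolant of $\ell+\beta$, with weight $e^{-\Phi_n}/Z_n\le e^L$. Drive all these chains by interpolants of the same Brownian bridges and by the same uniform variables. As $n\to\infty$, the weights and the first two steps converge almost surely to their pathspace counterparts. Since $\Gamma$ does not depend on $n$, (B.6) holds for $n=\infty$. Approximating an indicator in $L^1(\Pi)$ by continuous functions recovers (B.5).

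*Upper bounds.* Let $0\le F\le e^L$ have median $m$ under $\Pi_n$. Put

$$\mathcal E(F)=\tfrac12\int(F(x)-F(y))^2\,dQ=\operatorname{Var}F-\operatorname{Var}PF,\qquad v^2=\int(F-m)^2\,d\Pi_n .$$

Integrate (B.5) over the level sets of $(F-m)_+^2$ and of $(F-m)_-^2$, whose suprema add up to at most $e^{2L}$. This gives

$$v^2\le\frac\Gamma2\int|F(x)-F(y)|\,\big(|F(x)-m|+|F(y)-m|\big)\,dQ+e^{-2L}\le\Gamma v\sqrt{2\mathcal E(F)}+e^{-2L}.$$

Hence $\operatorname{Var}F\le v^2\le2\Gamma^2\mathcal E(F)+2e^{-2L}$, that is,

$$\operatorname{Var}PF-2e^{-2L}\le\Big(1-\frac1{2\Gamma^2}\Big)\big(\operatorname{Var}F-2e^{-2L}\big).$$

Iterate this from $F=d\mu/d\Pi_n$. For $j\ge8L\Gamma^2$ we get $\operatorname{Var}P^jF\le3e^{-2L}$, and so $\|\mu P^j-\Pi_n\|_{TV}\le e^{-L}$. Thus

$$\tau\le N^{93}\Lambda^2/\Delta t\le N^{93}e^{3L}, \tag{B.7}$$

which contains both upper bounds.

*Lower bound.* Let $s=e^{-L/2}$. Since $\tau\ge1$, we may assume $H(s)>1$. For $1\le H'<H(s)$, choose a $4\varepsilon$-separated pair $B$ with $m_\nu(B)>H'g+s$, where $g=g_\nu(B)$. The pair $E_i=(R^{-1}B_i)^\varepsilon$ is $2\varepsilon$-separated, and by (5.2),

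$$m:=m_{\Pi_n}(E)\ge H'g/2+s/4,\qquad g_{\Pi_n}(E)\le2g+\eta .$$

Label the sets so that $\Pi_n(E_1)=m\le1/2$. As $m\ge e^{-L}$, the law $\Pi_n(\cdot\,|\,E_1)$ is an admissible start.

By Lemma 5.3 and (5.1), the stationary chain passes from $E_1$ to its complement at a given step with probability at most $2g+3\eta$. From the chosen start, the probability of being outside $E_1$ after $\tau$ steps is therefore at most $\tau(2g+3\eta)/m$. By the definition of $\tau$, this probability is at least $1/4$. Hence

$$\tau\ge\frac{H'g/2+s/4}{4(2g+3\eta)}\ge\frac{H'}{16}\wedge\frac{s}{48\eta}.$$

The last term exceeds the bound (B.7), so $\tau\ge H'/16$. Now let $H'\uparrow H(s)$. □

*Proof of Theorem 6.1:*

The diffusion does not explode, since its scale density $e^{2V/\sigma^2}$ is at least one. It is reversible w.r.t. the probability density $\varpi\propto e^{-2V/\sigma^2}$, and $\varpi\ge ce^{-2V/\sigma^2}$ for $\sigma\le1$. Reversibility gives

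$$p_t(z,z)=\varpi(z)\int\frac{p_{t/2}(z,y)^2}{\varpi(y)}\,dy .$$

This is non-increasing in $t$, because the semigroup is a contraction on $L^2(\varpi)$. By (3.1), $p_U(z,z)\le p_1(z,z)\le C/\sigma$ for every $z$. By the Cauchy-Schwarz inequality, for any point $a$ and interval $J$,

$$p_U(a,a)\ge\frac{\varpi(a)}{\int_J\varpi}\ \mathbb P_a\big(X(U/2)\in J\big)^2 . \tag{B.8}$$

Taking $J=\mathbb R$ gives

$$p_U(a,a)\ge c\,e^{-2V(a)/\sigma^2}. \tag{B.9}$$

This proves ii), and also i) for a global minimiser.

Now let $a\in[x^-,x^+]$ be a non-degenerate local minimum. Choose $h>0$ and a bounded interval $J\ni a$ such that $V=V(a)+h$ at its ends and $(V')^2\ge c\,(V-V(a))\ge0$ on $J$. Let $F=e^{(V-V(a))/\sigma^2}$. The generator of the diffusion maps $F$ to $-\Psi_\sigma F$, which on $J$ is at most $(C-c\log F)F\le C$. Dynkin's formula gives, for $z\in J$,

$$\mathbb P_z(X\text{ leaves }J\text{ by time }U)\le\big(F(z)+CU\big)\,e^{-h/\sigma^2}. \tag{B.10}$$

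If $(1+CU)e^{-h/\sigma^2}\le1/2$, then (B.8) gives $p_U(a,a)\ge1/(4|J|)$. Otherwise $e^{h/\sigma^2}\le2+2CU$, and (B.9) gives $p_U(a,a)\ge c\,(2+2CU)^{-2V(a)/h}$. This proves i).

The iteration counts follow from Theorem 3.2 and Remark 2.1. □

*Proof of Proposition 6.1:*

We use the original variables. Let $\ell$ be the straight line from $x^-$ to $x^+$, and put $F(X)=\frac12\int_0^UV'(X)^2du$. The first variation of $F$ at $\ell$ is non-zero. There are therefore a smooth $h$, vanishing at $0$ and $U$, and a constant $c_1>0$ with

$$F(\ell+h)+\tfrac12\int(h')^2du\le F(\ell)-3c_1 .$$

Let $B$ be a supremum-norm ball about $\ell$, of radius $r$ so small that $F$ oscillates by at most $c_1$ on each of $B$ and $B+h$. By the Cameron-Martin formula and the symmetry of $B$,

$$\tilde\Pi(B+h)\ge\exp\Big\{-\frac1{2\sigma^2}\int(h')^2du\Big\}\,\tilde\Pi(B).$$

The integral of $V''$ is bounded on both balls, so $\Pi(B)\le Ce^{-c_1/\sigma^2}\,\Pi(B+h)$, which tends to zero. On the other hand, $\tilde\Pi(B^c)\le2e^{-2r^2/(\sigma^2U)}$.

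After $j$ steps the state is either the initial path or one of $j$ draws from $\tilde\Pi$. As $\mu_0\le2\tilde\Pi$, it lies outside $B$ with probability at most $(j+2)\tilde\Pi(B^c)$. For small $\sigma$, this must be at least $1/4$ if the distance to $\Pi$ is at most $1/2$. □

*Proof of Proposition 6.2:*

We use the original variables. Here $V(0)=1$, $V(\pm0.8)<0.08$, $V''(0)=-6$, and $V''$ is bounded. Consider the pair of sets of ranges defined by $\min+\max\ge0.1$ and by $\min+\max\le-0.1$. They have equal mass by symmetry, and after rescaling they are at distance $0.1\sqrt\sigma\ge4M^{-2}$. Let $g$ be the remaining mass. We will show that

$$g\le C\sigma^{-2}e^{-0.64/\sigma^2}. \tag{B.11}$$

Then $H(e^{-L/2})\ge1/(4g)$ for small $\sigma$, and Theorem 3.1 completes the proof.

A path contributing to $g$ either stays in $(-0.9,0.9)$ or visits both $0.8$ and $-0.8$. For small $\sigma$ we have $\Psi_\sigma\ge1$ on $(-0.9,0.9)$. By (3.1), paths of the first kind contribute at most $e^{-U}$ to $p_U(0,0)$. By symmetry and the strong Markov property, paths of the second kind contribute at most

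$$2\,\mathbb P_{0.8}(X\text{ hits }0\text{ by time }U)\ \sup_{t>0}p_t(-0.8,0).$$

The probability is at most $e^{-0.8/\sigma^2}$, by (B.10) with $a=1$ and $h=0.9$. By reversibility, $p_t(-0.8,0)\le e^{-1.84/\sigma^2}p_t(0,-0.8)$.

To bound the last density, put $y=-0.8$ and note that $V(z)-V(y)\le C|z-y|+C(z-y)^2$. For small $\sigma$ and $t\le\sigma^2$, (3.1) gives

$$p_t(z,y)\le C(\sigma^2t)^{-1/2}\exp\{-(z-y)^2/(4\sigma^2t)\},\qquad z\in\mathbb R .$$

This shows that $p_t(0,y)\le C$ for $t\le\sigma^2$. With the Chapman-Kolmogorov equation, it also shows that $p_t(0,y)\le C\sigma^{-2}$ for $t\ge\sigma^2$.

Finally, $p_U(0,0)\ge ce^{-2/\sigma^2}$ by (B.9). Therefore

$$g\le Ce^{2/\sigma^2}\big(e^{-1/\sigma^3}+\sigma^{-2}e^{-2.64/\sigma^2}\big),$$

which gives (B.11). □
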